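\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cB}{\mathcal{B}}
\DeclareMathOperator{\Regret}{Regret}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{A Short Proof of Polylogarithmic Regret for SLIP,\\ without the Filter Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof that the SLIP algorithm of Rashidinejad, Jiao, and Russell has polylogarithmic regret against the Kalman filter, uniformly in the mixing rate and the forecast memory of the system. The proof uses no small-ball estimates, self-normalized inequalities, covering arguments, or theorems on Hankel matrices. Its main step computes one Gaussian integral in two orders. It also dispenses with the filter quadratic condition of the original theorem. This matters because, as we show, the spectral filters violate that condition once there are $100\log^2T$ of them, so that the printed theorem then holds vacuously. Without the condition, the regret is $O(\log^4T)$ after a polylogarithmic number of initial rounds. We bound the regret of these rounds too, and show by example that they require a separate term.
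\end{abstract}

\section{Introduction}

A basic problem in time series analysis is to forecast the output of a linear dynamical system (LDS) whose parameters are unknown. The latent states $h_t\in\R^d$ and observations $y_t\in\R^m$ follow
\begin{equation}\label{eq:lds}
h_{t+1}=Ah_t+\eta_t,\qquad y_t=Ch_t+\zeta_t,\qquad t\ge1,
\end{equation}
with Gaussian noise $\eta_t,\zeta_t$. The benchmark is the stationary Kalman filter, which knows the parameters. With gain $K$ and closed-loop matrix $G=A-KC$, it predicts
\[
m_t=\sum_{i<t}CG^{t-1-i}Ky_i .
\]
If $G$ has an eigenvalue near the unit circle, very old observations affect $m_t$, and regression on a short window is inadequate.

\citet{rjr} proposed SLIP for this regime. It runs online ridge regression on about $\log^2T$ fixed filters of the whole past. Their main theorem bounds its regret by $\polylog(T)$ when $A$ is marginally stable, $G$ is diagonalizable with real eigenvalues, and a \emph{filter quadratic condition} holds. The main difficulty is that the features $f_t$ can grow polynomially. One must show that the \emph{leverage} $f_t^\top Z_{t-1}^{-1}f_t$ stays small, where $Z_{t-1}$ is the regularized Gram matrix of the earlier features. The original proof does so through a lower bound on $Z_{t-1}$ in every direction. We bound the leverage directly. This paper makes three contributions.

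\textbf{1. Elementary approximation and regression bounds:} A Taylor expansion on dyadic blocks shows that the filters approximate the Kalman predictor (Lemma~\ref{lem:approx}). An exact identity for ridge regression then handles the least squares, bias, and regularization errors together (Lemma~\ref{lem:ridge}).

\textbf{2. Leverage from a Gaussian integral:} Projecting the features on a random Gaussian direction turns leverage into the prediction variance of a scalar process, which is monotone in time (Lemma~\ref{lem:dual}). It remains to show that the past influences the future through few directions, and this follows from the approximation bound again (Lemma~\ref{lem:rank}).

\textbf{3. Removal of the filter condition:} These four lemmas prove Theorem~\ref{thm:main}, which has no filter condition. Proposition~\ref{prop:iv} shows that the condition fails for the filters of SLIP. Section~\ref{sec:compare} gives the exact relation to the original statement.

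\section{Related work}

Spectral filtering was introduced by \citet{hazan}. Polylogarithmic regret against the Kalman filter in marginally stable systems was obtained by \citet{tsiamis} and \citet{ghai}, with windows that lengthen as the forecast memory grows. The former control leverage through the minimal polynomial of $A$, an idea we borrow in Remark~\ref{rem:ch}. \citet{pai} treat adversarial noise, again with a window set by the closed-loop spectral gap. The only proof of the SLIP theorem that we know is the original one. It combines the singular value bounds of \citet{beckermann}, the self-normalized inequality of \citet{abbasi}, the small-ball method \citep{mendelson,simchowitz}, and two covering arguments.

Several of our ingredients are known. We keep the comparator of \citet{rjr} and their plan of passing from average to uniform approximation error. Dyadic polynomial approximation of exponentials is familiar from fast Laplace transforms \citep{rokhlin}. The ridge identity is implicit in \citet{azoury} and explicit in \citet{zhdanov}, and the log-determinant bound goes back at least to \citet{lai}.

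We have not seen Lemma~\ref{lem:dual} elsewhere, but it has close relatives. \citet{zhdanov} prove their identity by evaluating a Gaussian density in several ways. Gaussian averaging replaces nets in \citet{abbasi} and \citet{oliveira}. \citet{ziemann} studies empirical covariances of causal Gaussian processes through Laplace transforms. Comparing determinants through prediction variances is classical \citep{cover}.

\section{Preliminaries and problem formulation}

\subsection{Notation}

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\rho(\cdot)$ for the spectral radius. The vector $y_{1:t}$ stacks $y_1,\dots,y_t$. Logarithms are natural. Constants in $\lesssim$, $\asymp$, and $O(\cdot)$ are absolute unless we say that other parameters are held fixed.

\subsection{Problem statement}

In \eqref{eq:lds}, the variables $h_1\sim N(0,P)$, $\eta_t\sim N(0,Q)$, and $\zeta_t\sim N(0,R)$ are independent, and $P$ solves the Riccati equation of the Kalman filter. We take $Q,R\succ0$, since the original bound is infinite otherwise. Put $V=CPC^\top+R$ and $K=APC^\top V^{-1}$. The Riccati equation reads
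\begin{equation}\label{eq:riccati}
P=GPG^\top+KRK^\top+Q.
\end{equation}
We use the standard innovations form \citep{kailath}: if $\hat h_1=0$ and
\begin{equation}\label{eq:innov}
m_t=C\hat h_t,\qquad e_t=y_t-m_t,\qquad \hat h_{t+1}=A\hat h_t+Ke_t=G\hat h_t+Ky_t,
\end{equation}
then the $e_t$ are i.i.d.\ $N(0,V)$, and $e_{1:t}$ and $y_{1:t}$ generate the same $\sigma$-field. The regret of predictions $\hat m_t$ over the first $n$ of $T$ rounds is
\[
\Regret(n)=\sum_{t=1}^n r_t,\qquad r_t=\|y_t-\hat m_t\|^2-\|e_t\|^2 .
\]

Let $\cO_t=[CG^{t-1}K\,|\cdots|\,CK]$. Iterating \eqref{eq:riccati} gives $V\succeq\cO_t(I_t\otimes R)\cO_t^\top$, so
\begin{equation}\label{eq:O}
\|\cO_t\|^2\le\|V\|\,\|R^{-1}\|\qquad\text{for all }t.
\end{equation}
When $G$ is diagonalizable with real eigenvalues, write $G=\sum_s\lambda_sE_s$ with spectral projections $E_s$, and put
\[
\chi=1+\sum_s\|E_sK\|.
\]
Testing \eqref{eq:riccati} on a left eigenvector of $G$ shows that $\lambda_s\in[-1,1]$.

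\section{SLIP and its regret}

Fix a horizon $T\ge10$. Let $\mu(\lambda)=(1,\lambda,\dots,\lambda^{T-1})^\top$, and let $\E_\lambda$ denote the uniform average over $[-1,1]$. The \emph{spectral filters} are orthonormal eigenvectors $\phi_1,\dots,\phi_T$ of
\[
H=\E_\lambda[\mu(\lambda)\mu(\lambda)^\top],\qquad H_{ij}=\frac{1+(-1)^{i+j}}{2(i+j-1)},
\]
with eigenvalues $\sigma_1\ge\dots\ge\sigma_T$. Given $k\le T$ and $\alpha>0$, put $\psi_i=(\phi_1(i),\dots,\phi_k(i))^\top$. SLIP computes
\begin{equation}\label{eq:slip}
f_t=\sum_{i<t}\psi_{t-i}\otimes y_i\in\R^{mk},\qquad
Z_t=\alpha I+\sum_{i\le t}f_if_i^\top,\qquad
\hat m_t=\Big(\sum_{i<t}y_if_i^\top\Big)Z_{t-1}^{-1}f_t .
\end{equation}

\begin{theorem}\label{thm:main}
\textup{\textbf{(Regret of SLIP)}} There are absolute constants $c_1,c_2\ge1$ for which the following holds. Let $\delta\in(0,1)$, $R_\Theta,\gamma\ge1$, and $\beta\ge0$, and suppose that
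\begin{enumerate}
\item[(i)] $\|C\|,\|P\|,\|Q\|,\|R\|,\|V\|\le R_\Theta$, and $\|\cO_t\|\le R_\Theta t^\beta$ for $t\ge1$;
\item[(ii)] $\|A^t\|\le\gamma t^{\log\gamma}$ for $t\ge1$, and $G$ is diagonalizable with real eigenvalues;
\item[(iii)] $0<\alpha\le1$ and $k\ge c_1L\log T$, where $L=\log\big(mR_\Theta\chi T^{1+\log\gamma}/(\alpha\delta)\big)$.
\end{enumerate}
Define
\[
\cB=R_\Theta m^2kL^2+\alpha m\|\cO_T\|^2,\quad
t_*=\min\{T,\lceil c_2mk^2\log T\rceil\},\quad
g(t)=mLR_\Theta^3\gamma^2t^{2+2\log\gamma}.
\]
Then, with probability at least $1-\delta$,
\[
\Regret(T)-\Regret(t_*)\lesssim\cB
\qquad\text{and}\qquad
\Regret(t_*)\lesssim\cB\,g(t_*)/\alpha .
\]
\end{theorem}

The bounds do not involve $d$, the spectral gaps of $A$ and $G$, or the condition numbers of $Q$ and $R$. By \eqref{eq:O}, every system satisfies (i) with $\beta=0$ for some $R_\Theta$. In that case the choices $k\asymp L\log T$ and $\alpha\asymp1/(R_\Theta k)$ give
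\begin{equation}\label{eq:cor}
\Regret(T)-\Regret(t_*)\lesssim R_\Theta m^2L^4,
\qquad
\Regret(T)\le(R_\Theta mL)^{O(1+\log\gamma)} .
\end{equation}
For a fixed system and fixed $\delta$, Remark~\ref{rem:ch} improves the second bound to $O(\log^9T)$. The exponent reached in the original proof is $11$.

\subsection{Relation to the original statement}\label{sec:compare}

Theorem~1 of \citet{rjr} assumes (i) and (ii), with $\beta$ and $\gamma$ bounded constants. It takes $k\asymp\log^2T\,\polylog(m,\gamma,R_\Theta,1/\delta)$ and $\alpha\asymp1/(R_\Theta kT^\beta)$. It also assumes that, for all $t\ge t_0$,
\begin{equation}\label{eq:iv}
t\,\Omega_{s/2}\succeq\Omega_{t+1},\qquad\text{where}\quad
\Omega_t=\sum_{i<t}N_iN_i^\top,\quad N_i=\sum_{j\le i}\psi_j\otimes A^{i-j}.
\end{equation}
Here $s\le t$ is the length of the blocks into which the first $t$ rounds are cut, and is of order at most $t/(k\log k)$. With $\kappa$ the larger condition number of $Q$ and $R$, the conclusion is that for $T\ge t_0$, with probability at least $1-\delta$,
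\begin{equation}\label{eq:orig}
\Regret(T)\le\kappa\poly(R_\Theta,\beta,m)\polylog(T,\gamma,1/\delta).
\end{equation}

\begin{proposition}\label{prop:iv}
\textup{\textbf{(Failure of the filter condition)}} If $k\ge100\log^2T$ and $\rho(A)\le1$, then \eqref{eq:iv} is false for all $1\le s\le t\le T$.
\end{proposition}

The short proof is in Appendix~\ref{app:iv}. The original theorem requires \eqref{eq:iv} at $t=T$. Hence Proposition~\ref{prop:iv} proves that theorem exactly as printed, but vacuously, once the unspecified constant in $k$ is taken large enough. Theorem~\ref{thm:main} gives the intended guarantee under hypotheses that can be met. Apart from dropping \eqref{eq:iv} and $\kappa$, it differs from the printed statement in three places.

\emph{The number of filters.} Our $k$ depends logarithmically on $\chi$. The original proof has such a dependence too. Its Appendix~D assumes eigenprojections of norm at most one, which gives $\chi\le1+d\|K\|$, and lets $k$ grow with $\log(d\|K\|)$. For $T\ge\chi$, condition (iii) is met by a $k$ of the printed order.

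\emph{The regularization term.} We allow every $\alpha\le1$ and display the term $\alpha m\|\cO_T\|^2$. The original Appendix~F.5 instead requires $\alpha$ times the squared norm of the comparator to be at most one. Our term is at most $mR_\Theta^2$ when $\alpha\le T^{-2\beta}$. By \eqref{eq:O} it is always at most $\alpha mR_\Theta\|R^{-1}\|$, so it stays bounded in $T$ for the printed $\alpha$ as well.

\emph{The initial rounds.} The original proof bounds the leverage only for $t\ge t_0$ (its Appendix~F.3) and does not account for the earlier rounds. Our bound for the first $t_*$ rounds is weaker than \eqref{eq:orig} in two respects. It contains $1/\alpha$, which is polynomial in $T$ for the printed $\alpha$ with $\beta>0$, and it is not polylogarithmic in $\gamma$. Appendix~\ref{app:examples} shows that, without \eqref{eq:iv}, the bound \eqref{eq:orig} is false in both respects.

\section{Approximation error}

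Let $\Pi_j$ be the orthogonal projection onto the span of $\phi_1,\dots,\phi_j$, with $\Pi_0=0$ and $\Pi_j=I$ for $j\ge T$. Put $\varepsilon_j=\max_{|\lambda|\le1}\|(I-\Pi_j)\mu(\lambda)\|$.

\begin{lemma}\label{lem:approx}
\textup{\textbf{(Spectral filters)}} For all $j\ge0$ and $1\le k\le T$,
\[
\varepsilon_j\le T^2\,2^{-j/(5\log T)}\qquad\text{and}\qquad\sigma_k\ge16^{-k}.
\]
\end{lemma}

\begin{proof}
The Legendre polynomials $\ell_s$ are orthogonal, with $\E_\lambda\ell_s^2=1/(2s+1)$ and $|\ell_s|\le1$ on $[-1,1]$. The recurrence $(s+1)\ell_{s+1}=(2s+1)\lambda\ell_s-s\ell_{s-1}$ shows that the coefficient vector of $\ell_s$ has norm at most $3^s$. If $p=\sum_{s<n}b_s\ell_s$, then $\sum_s|b_s|\le n(\E_\lambda p^2)^{1/2}$ by Cauchy--Schwarz. Since $n3^{n-1}\le4^n$, every polynomial $p$ of degree less than $n$, with coefficient vector $x$, satisfies
\begin{equation}\label{eq:legendre}
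\max_{[-1,1]}p^2\le n^2\,\E_\lambda p^2,\qquad \|x\|^2\le16^n\,\E_\lambda p^2 .
\end{equation}
The second inequality gives $x^\top Hx\ge16^{-k}\|x\|^2$ on the first $k$ coordinates, so $\sigma_k\ge16^{-k}$.

Now let $J=\lfloor j/(5\log T)\rfloor$. We may assume $J\ge1$, since $\varepsilon_j\le\sqrt T$. Split the exponents $1\le i<T$ into blocks $n/2\le i<n$, where $n=2,4,8,\dots$. For $|\lambda|=\exp(-x)$ with $x\ge0$,
\[
|\lambda|^i=\sum_{s\ge0}\frac{\exp(-nx)(nx)^s}{s!}\Big(1-\frac in\Big)^s .
\]
The weights sum to one and $0<1-i/n\le1/2$, so the terms with $s\ge J$ contribute at most $2^{-J}$. Thus, on each block, $\lambda^i$ is within $2^{-J}$ of $(\pm1)^i$ times a polynomial in $i$ of degree less than $J$. It follows that every $\mu(\lambda)$ lies within $\sqrt T2^{-J}$ of one fixed subspace, of dimension at most
\[
1+2J\lceil\log_2T\rceil\le5J\log T\le j.
\]
Among orthogonal projections $\Pi$ of rank at most $j$, the quantity $\E_\lambda\|(I-\Pi)\mu\|^2=\tr((I-\Pi)H)$ is minimized by $\Pi_j$. Hence $\E_\lambda\|(I-\Pi_j)\mu\|^2\le T4^{-J}$. Applying the first inequality in \eqref{eq:legendre} to each coordinate gives $\varepsilon_j\le T^{3/2}2^{-J}$, which implies the claim.
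\end{proof}

To apply the lemma, let $Y_n=[y_n|\cdots|y_1|0|\cdots|0]\in\R^{m\times T}$. Then $f_{n+1}$ stacks the vectors $Y_n\phi_1,\dots,Y_n\phi_k$, so $\|f_{n+1}\|\le\|y_{1:n}\|$. By \eqref{eq:innov},
\begin{equation}\label{eq:state}
\hat h_{n+1}=\sum_sE_sK\,Y_n\mu(\lambda_s).
\end{equation}

\section{Proof of Theorem~\ref{thm:main}}

Put $v_t=1+f_t^\top Z_{t-1}^{-1}f_t$. The matrix determinant lemma gives $v_1\cdots v_t=\det(Z_t/\alpha)$.

By \eqref{eq:lds}, (i), and (ii), each coordinate of $y_t$ has variance at most $2R_\Theta^3\gamma^2t^{1+2\log\gamma}$. Each coordinate of $e_t$ has variance at most $R_\Theta$. Gaussian tails and a union bound show that, with probability at least $1-\delta/4$, for all $t\le T$,
\begin{equation}\label{eq:good}
\|e_t\|^2\lesssim R_\Theta mL,\qquad
\|y_{1:t}\|^2\lesssim g(t),\qquad
\log\det(Z_t/\alpha)\lesssim mkL .
\end{equation}
The third bound follows from the second, since $Z_t$ has order $mk$ and $Tg(T)/\alpha\le\exp(O(L))$.

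\subsection{From leverage to regret}

\begin{lemma}\label{lem:ridge}
\textup{\textbf{(Regret in terms of leverage)}} Fix $\tau\le T$. With probability at least $1-\delta/2$, the bounds \eqref{eq:good} hold and
\[
\sum_{t\in\mathcal I}r_t\lesssim\cB\max_{t\in\mathcal I}v_t
\qquad\text{for }\mathcal I=\{1,\dots,\tau\}\text{ and }\mathcal I=\{\tau+1,\dots,T\},
\]
where an empty maximum is zero.
\end{lemma}

\begin{proof}
Let $J_t$ be the minimum over $\Theta$ of $\alpha\|\Theta\|_F^2+\sum_{i\le t}\|y_i-\Theta f_i\|^2$. At time $t-1$ this objective equals $J_{t-1}+\|(\Theta-\hat\Theta)Z_{t-1}^{1/2}\|_F^2$, where the minimizer satisfies $\hat\Theta f_t=\hat m_t$. Therefore
\[
J_t-J_{t-1}=\min_X\Big\{\|X\|_F^2+\|y_t-\hat m_t-XZ_{t-1}^{-1/2}f_t\|^2\Big\}=\frac{\|y_t-\hat m_t\|^2}{v_t}.
\]

We bound $J_T$ using the comparator $\widetilde\Theta$ whose $j$th block is $\sum_{i=1}^T\phi_j(i)CG^{i-1}K$. Bessel's inequality gives $\|\widetilde\Theta\|_F^2\le\|\cO_T\|_F^2\le m\|\cO_T\|^2$. Also $\widetilde\Theta f_t=\sum_sCE_sKY_{t-1}\Pi_k\mu(\lambda_s)$, so \eqref{eq:state} gives
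\[
\|\widetilde\Theta f_t-m_t\|\le R_\Theta\chi\|y_{1:T}\|\,\varepsilon_k.
\]
Under \eqref{eq:good}, the total loss of $\widetilde\Theta$ therefore exceeds $\sum_t\|e_t\|^2$ by at most $\exp(O(L))\varepsilon_k$. By Lemma~\ref{lem:approx} this is at most $1$ if $c_1$ is large enough. Since $1-1/v\le\log v$,
\begin{equation}\label{eq:weighted}
\sum_{t\le T}\frac{r_t}{v_t}=J_T-\sum_{t\le T}\frac{\|e_t\|^2}{v_t}
\le1+\alpha m\|\cO_T\|^2+\sum_{t\le T}\|e_t\|^2\log v_t\lesssim\cB .
\end{equation}

It remains to remove the weights. With $\Delta_t=\hat m_t-m_t$ we have $r_t=\|\Delta_t\|^2-2e_t^\top\Delta_t$. Let $a_t\in[0,1]$ be determined by $y_{1:t-1}$. Given the past, $2a_te_t^\top\Delta_t$ is a centered Gaussian of variance at most $4R_\Theta a_t\|\Delta_t\|^2$. Successive conditioning gives, for either sign,
\[
\E\exp\Big(\frac1{4R_\Theta}\sum_{t\le T}a_t\big(\pm2e_t^\top\Delta_t-\tfrac12\|\Delta_t\|^2\big)\Big)\le1 .
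\]
By Markov's inequality, with probability at least $1-\delta'$,
\begin{equation}\label{eq:mart}
\Big|\sum_ta_tr_t-\sum_ta_t\|\Delta_t\|^2\Big|\le\frac12\sum_ta_t\|\Delta_t\|^2+4R_\Theta\log\frac2{\delta'} .
\end{equation}
Take $\delta'=\delta/12$. The choice $a_t=1/v_t$ and \eqref{eq:weighted} give $\sum_t\|\Delta_t\|^2/v_t\lesssim\cB$, and hence $\sum_{\mathcal I}\|\Delta_t\|^2\lesssim\cB\max_{\mathcal I}v_t$. Taking $a_t$ to be the indicator of each of the two sets $\mathcal I$ finishes the proof.
\end{proof}

\subsection{Leverage as a prediction variance}

The next lemma holds for any causal, time-invariant filter of the innovations.

\begin{lemma}\label{lem:dual}
\textup{\textbf{(Moment bound for leverage)}} Let $f_t=\sum_{i<t}F_{t-i}e_i$ for all $t\ge1$, with deterministic matrices $F_j$, and define $Z_t$ and $v_t$ as above. For a fixed vector $w$, let $S_n(w)$ be the covariance matrix of $\big(w^\top\E[f_{n+i}\mid e_{1:n}]\big)_{i=1}^n$. Then, for $n\ge1$,
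\[
\E\,\frac{v_{n+1}^{n/2}}{\sqrt{\det(Z_n/\alpha)}}\le\E_{w\sim N(0,I/\alpha)}\sqrt{\det(I+S_n(w))}.
\]
\end{lemma}

\begin{proof}
Draw $w\sim N(0,I/\alpha)$ and $\nu_1,\nu_2,\ldots\sim N(0,1)$, independently of each other and of $e=(e_t)$. Put
\[
z_t=w^\top f_t+\nu_t .
\]
Given $e$, the vector $z_{1:t}$ is a centered Gaussian with covariance $I+\alpha^{-1}[f_i^\top f_j]_{i,j\le t}$. This matrix has determinant $\det(Z_t/\alpha)=v_1\cdots v_t$, so $\var(z_t\mid z_{1:t-1},e)=v_t$. Given $w$, the vector $z_{1:t}$ is also a centered Gaussian. Its covariance $\Sigma_t\succeq I$ has determinant $u_1\cdots u_t$, where $u_t=\var(z_t\mid z_{1:t-1},w)$.

If a centered Gaussian density $p$ on $\R^{n+1}$ has successive prediction variances $a_1,\dots,a_{n+1}$, then
\[
\int_\R|x|^n\,p(0,\dots,0,x)\,dx=C_n\,\frac{a_{n+1}^{n/2}}{\sqrt{a_1\cdots a_n}},
\]
where $C_n>0$ depends only on $n$. The two conditional densities of $z_{1:n+1}$ arise from its density given $(w,e)$ by averaging over $w$ and over $e$, respectively. By Tonelli's theorem they have the same expectation at every point. Hence
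\begin{equation}\label{eq:dual}
\E\,\frac{v_{n+1}^{n/2}}{\sqrt{v_1\cdots v_n}}=\E\,\frac{u_{n+1}^{n/2}}{\sqrt{u_1\cdots u_n}} .
\end{equation}

Now fix $w$. For each $s\ge1$, time invariance gives
\[
z_{s+i}=w^\top\E[f_{s+i}\mid e_{1:s}]+z_i',\qquad i\ge1,
\]
where $z'$ is a copy of the process $z$ that is independent of $(e_{1:s},\nu_{1:s})$. Take $s=1$. Further conditioning cannot increase a Gaussian variance, so
\[
u_{t+1}\ge\var(z_{t+1}\mid z_{2:t},e_1,\nu_1)=\var(z'_t\mid z'_{1:t-1})=u_t.
\]
Taking $s=n$ shows that $\cov(z_{n+1:2n})=\Sigma_n+S_n(w)$. Consequently
\[
u_{n+1}^n\le u_{n+1}\cdots u_{2n}=\det\cov(z_{n+1:2n}\mid z_{1:n})
\le\det(\Sigma_n+S_n(w))\le u_1\cdots u_n\det(I+S_n(w)),
\]
where the last step uses $\Sigma_n\succeq I$. Substitute this into \eqref{eq:dual}.
\end{proof}

\subsection{The influence of the past}

Lemma~\ref{lem:dual} looks ahead to time $2n$, so for the analysis we extend the filters beyond $T$. Let $q(\lambda)\in\R^k$ have coordinates $\phi_j^\top\mu(\lambda)/\sigma_j$. The equations $H\phi_j=\sigma_j\phi_j$ and Lemma~\ref{lem:approx} give
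\begin{equation}\label{eq:mix}
\psi_i=\E_\lambda[\lambda^{i-1}q(\lambda)],\qquad\|q(\lambda)\|\le16^k\sqrt T .
\end{equation}
We use this formula to define $\psi_i$ for $i>T$, and \eqref{eq:slip} to define $f_t$ for all $t$. Since $y_t=e_t+\sum_{i<t}CA^{t-1-i}Ke_i$, these features have the form required by Lemma~\ref{lem:dual}.

\begin{lemma}\label{lem:rank}
\textup{\textbf{(Determinant bound)}} For the features of SLIP and $1\le n<T$,
\[
\E_{w\sim N(0,I/\alpha)}\sqrt{\det(I+S_n(w))}\le\exp(O(mk^2\log T)).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:innov} and \eqref{eq:mix}, for $1\le i\le n$,
\[
\E[f_{n+i}\mid y_{1:n}]=\E_\lambda\big[\lambda^{i-1}q(\lambda)\otimes Y_n\mu(\lambda)\big]+\sum_{j=1}^{i-1}\psi_{i-j}\otimes CA^{j-1}\hat h_{n+1}.
\]
Let $M_w$ be the linear map $y_{1:n}\mapsto(w^\top\E[f_{n+i}\mid y_{1:n}])_{i\le n}$ given by this formula. From \eqref{eq:state}, \eqref{eq:mix}, (i), (ii), and $L\le k$ we get
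\[
\|M_wy_{1:n}\|\le\exp(O(k))\,\|w\|\max_{|\lambda|\le1}\|Y_n\mu(\lambda)\|\qquad\text{for every }y_{1:n}\in\R^{mn}.
\]
On the subspace $\{Y_n\Pi_j=0\}$, which has codimension at most $mj$, the maximum is at most $\varepsilon_j\|y_{1:n}\|$. Moreover, $S_n(w)=M_w\cov(y_{1:n})M_w^\top$ and $\|\cov(y_{1:n})\|\le\exp(O(L))$. By the min-max principle, all but at most $mj$ eigenvalues of $S_n(w)$ are at most $\exp(O(k))\,\varepsilon_j^2\|w\|^2$.

Put $x=\alpha\|w\|^2/(2T)$. Taking $j=0$ shows that every eigenvalue is at most $\exp(O(k))\,x$. Taking $j$ to be a large multiple of $k\log T$ shows, by Lemma~\ref{lem:approx}, that only $O(mk\log T)$ eigenvalues exceed $x$. Therefore
\[
\det(I+S_n(w))\le\exp(O(mk^2\log T))\,(1+x)^n\le\exp\big(O(mk^2\log T)+\alpha\|w\|^2/2\big).
\]
The lemma follows because $\E\exp(\alpha\|w\|^2/4)=2^{mk/2}$.
\end{proof}

\subsection{Completing the proof}

Combine Lemmas~\ref{lem:dual} and~\ref{lem:rank} with Markov's inequality and a union bound. With probability at least $1-\delta/2$, for all $1\le n<T$,
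\[
n\log v_{n+1}\le\log\det(Z_n/\alpha)+O(mk^2\log T)+2\log(2T/\delta).
\]
Under \eqref{eq:good}, the right side is at most $c_2mk^2\log T$ for an absolute constant $c_2$. Thus $v_t\le3$ for $t_*<t\le T$. For $t\le t_*$ we have $v_t\le1+\|f_t\|^2/\alpha\lesssim g(t_*)/\alpha$. Lemma~\ref{lem:ridge} with $\tau=t_*$ now gives both bounds of Theorem~\ref{thm:main}. \qed

\begin{remark}\label{rem:ch}
\textbf{(A shortcut for a fixed system)} If $\alpha\asymp1/(R_\Theta k)$ and constants may depend on the system, an argument of \citet{tsiamis} can replace Lemmas~\ref{lem:dual} and~\ref{lem:rank}. Let $\sum_{j=0}^dp_jz^{d-j}$ be the characteristic polynomial of $A$, with $p_0=1$, and set all sequences to zero at times $t\le0$. By Cayley--Hamilton, $\sum_jp_jy_{t-j}$ is a fixed linear combination of $e_t,\dots,e_{t-d}$. The filters are unit vectors, so the coordinates of $\xi_t=\sum_jp_jf_{t-j}$ are centered Gaussians whose variances are bounded by a constant of the system. Since $\|Z_{t-1}^{-1/2}f_i\|\le1$ for $i<t$,
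\[
\|Z_{t-1}^{-1/2}f_t\|\le\sum_{j\ge1}|p_j|+\|\xi_t\|/\sqrt\alpha .
\]
Hence $\max_tv_t\le C_{\rm sys}kL/\alpha$ with probability at least $1-\delta/2$. For $k\asymp L\log T$, Lemma~\ref{lem:ridge} with $\tau=T$ and \eqref{eq:O} give $\Regret(T)\le C'_{\rm sys}L^9$ with probability at least $1-\delta$. These constants may be exponential in $d$.
\end{remark}

\section{Discussion and future work}

The regret bound for SLIP rests on one approximation estimate, used twice. It shows that few features represent the Kalman predictor, and that the past affects future features through few directions. No lower bound on the empirical covariance is needed. Like the original theorem, ours concerns Gaussian noise and systems without inputs. Identity \eqref{eq:dual} depends on Gaussianity, and it would be useful to find an inequality that replaces it for other noise distributions.

\begin{thebibliography}{99}

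\bibitem[Abbasi-Yadkori et~al.(2011)]{abbasi}
Y.~Abbasi-Yadkori, D.~P\'al, and C.~Szepesv\'ari. Improved algorithms for linear stochastic bandits. In \emph{NIPS}, 2011.

\bibitem[Azoury and Warmuth(2001)]{azoury}
K.~Azoury and M.~Warmuth. Relative loss bounds for on-line density estimation with the exponential family of distributions. \emph{Machine Learning}, 43, 2001.

\bibitem[Beckermann and Townsend(2017)]{beckermann}
B.~Beckermann and A.~Townsend. On the singular values of matrices with displacement structure. \emph{SIAM J. Matrix Anal. Appl.}, 38, 2017.

\bibitem[Cover and Thomas(1988)]{cover}
T.~Cover and J.~Thomas. Determinant inequalities via information theory. \emph{SIAM J. Matrix Anal. Appl.}, 9, 1988.

\bibitem[Ghai et~al.(2020)]{ghai}
U.~Ghai, H.~Lee, K.~Singh, C.~Zhang, and Y.~Zhang. No-regret prediction in marginally stable systems. In \emph{COLT}, 2020. arXiv:2002.02064.

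\bibitem[Hazan et~al.(2017)]{hazan}
E.~Hazan, K.~Singh, and C.~Zhang. Learning linear dynamical systems via spectral filtering. In \emph{NIPS}, 2017. arXiv:1711.00946.

\bibitem[Kailath et~al.(2000)]{kailath}
T.~Kailath, A.~Sayed, and B.~Hassibi. \emph{Linear Estimation}. Prentice Hall, 2000.

\bibitem[Lai and Wei(1982)]{lai}
T.~L. Lai and C.~Z. Wei. Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. \emph{Ann. Statist.}, 10, 1982.

\bibitem[Mendelson(2014)]{mendelson}
S.~Mendelson. Learning without concentration. In \emph{COLT}, 2014.

\bibitem[Oliveira(2016)]{oliveira}
R.~I. Oliveira. The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields}, 166, 2016.

\bibitem[Pai and Zheng(2026)]{pai}
C.-F. Pai and Y.~Zheng. Online nonstochastic prediction: Logarithmic regret via predictive online least squares. arXiv:2605.04364, 2026.

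\bibitem[Rashidinejad et~al.(2020)]{rjr}
P.~Rashidinejad, J.~Jiao, and S.~Russell. SLIP: Learning to predict in unknown dynamical systems with long-term memory. arXiv:2010.05899, 2020.

\bibitem[Rokhlin(1988)]{rokhlin}
V.~Rokhlin. A fast algorithm for the discrete Laplace transformation. \emph{J. Complexity}, 4, 1988.

\bibitem[Simchowitz et~al.(2018)]{simchowitz}
M.~Simchowitz, H.~Mania, S.~Tu, M.~Jordan, and B.~Recht. Learning without mixing: Towards a sharp analysis of linear system identification. In \emph{COLT}, 2018.

\bibitem[Tsiamis and Pappas(2020)]{tsiamis}
A.~Tsiamis and G.~Pappas. Online learning of the Kalman filter with logarithmic regret. arXiv:2002.05141, 2020.

\bibitem[Zhdanov and Kalnishkan(2013)]{zhdanov}
F.~Zhdanov and Y.~Kalnishkan. An identity for kernel ridge regression. \emph{Theoret. Comput. Sci.}, 473, 2013. arXiv:1112.1390.

\bibitem[Ziemann(2022)]{ziemann}
I.~Ziemann. A note on the smallest eigenvalue of the empirical covariance of causal Gaussian processes. arXiv:2212.09508, 2022.

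\end{thebibliography}

\appendix
\section*{Guide to the appendix}

The appendices support the comparison in Section~\ref{sec:compare}. The proof of Theorem~\ref{thm:main} does not use them.

\section{The filter condition: Proof of Proposition~\ref{prop:iv}}\label{app:iv}

The condition forbids any combination of filters from being much larger at time $t$ than before time $t/2$. We construct such a combination from real exponentials.

Suppose that \eqref{eq:iv} holds. Take a complex unit vector $x$ with $x^*A=\omega x^*$, so that $|\omega|\le1$. Every $p$ in the range of $\Pi_k$ has coordinates $p_i=w^\top\psi_i$ for some $w\in\R^k$. Then $(w\otimes x)^*N_i=b_ix^*$, where $b_i=\sum_{j\le i}\omega^{i-j}p_j$. Since $p_t=b_t-\omega b_{t-1}$, testing \eqref{eq:iv} on $w\otimes x$ gives
\begin{equation}\label{eq:nogrowth}
p_t^2\le2\sum_{i\le t}|b_i|^2\le2t\sum_{i\le t/2}|b_i|^2\le t^4\max_{i\le t/2}p_i^2 .
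\end{equation}
Let $n=\lceil8\log T\rceil$, and define $\bar p\in\R^T$ by $\bar p_i=(1-4^{-i/t})^n$. Then $\bar p_t=(3/4)^n$, and $0\le\bar p_i\le2^{-n}$ for $i\le t/2$. By the binomial theorem, $\bar p$ is a combination of the vectors $\mu(4^{-j/t})$ whose coefficients have absolute sum at most $2^n$. Lemma~\ref{lem:approx} gives $\varepsilon_k\le T^22^{-20\log T}\le4^{-n}$ for $T\ge10$. So $p=\Pi_k\bar p$ satisfies $\|p-\bar p\|\le2^{-n}$, and \eqref{eq:nogrowth} yields
\[
(3/4)^n-2^{-n}\le2T^2\,2^{-n}.
\]
This is impossible, because $(3/2)^n\ge T^3>2T^2+1$. \qed

\section{The cost of the initial rounds}\label{app:examples}

Both examples satisfy (i) and (ii) with $\kappa\le2$. They use \eqref{eq:mart} with $a_t=1$, which holds for all $k$ and $\alpha$: with probability at least $1-\delta'$,
\begin{equation}\label{eq:lower}
\Regret(T)\ge\tfrac12\max_t\|\Delta_t\|^2-4R_\Theta\log(2/\delta').
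\end{equation}

\begin{example}
\textbf{(Dependence on $\alpha$)} Let $d=m=1$, $A=0$, $C=1$, and $P=Q=R=1/2$. Then $m_t=0$, the $y_t$ are i.i.d.\ standard Gaussians, and we may take $R_\Theta=\gamma=1$ with any $\beta$. Suppose that $k\ge100\log^2T$ and $\alpha\le1$. Since $\mu(0)$ is the first basis vector and $\varepsilon_k\le1/2$, we have $3/4\le\|\psi_1\|^2\le1$ and $|\psi_1^\top\psi_2|\le1/2$. By \eqref{eq:slip},
\[
\hat m_3=\frac{y_1y_2\,(\|\psi_1\|^2y_2+\psi_1^\top\psi_2\,y_1)}{\alpha+\|\psi_1\|^2y_1^2}.
\]
The event $\{\sqrt\alpha/2\le y_1\le\sqrt\alpha,\ y_2\ge1\}$ has probability at least $\sqrt\alpha/60$, and on it $\hat m_3\ge1/(16\sqrt\alpha)$. By \eqref{eq:lower}, with probability at least $\sqrt\alpha/120$,
\[
\Regret(T)\ge\frac1{512\alpha}-4\log\frac{240}{\sqrt\alpha}.
\]
Take $\beta>0$, $\delta=T^{-\beta}$, and the printed choices of $k$ and $\alpha$. For large $T$, the regret is at least $T^\beta/\polylog(T)$ with probability greater than $\delta$, so \eqref{eq:orig} fails.
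\end{example}

\begin{example}
\textbf{(Dependence on $\gamma$)} Let $n\ge2$ and $d=m=n^2$. Put $A=A_0\otimes I_n$, where $A_0$ is lower bidiagonal with diagonal entries $1/n,2/n,\dots,1$ and subdiagonal entries $2$. Then $\|A\|\le3$. Take $C=R=I$ and $Q=17I-\frac{17}{18}AA^\top$. Substitution gives $P=17I$, $V=18I$, $K=\frac{17}{18}A$, and $G=A/18$, so (i) holds with $R_\Theta=18$ and $\beta=0$. By Lagrange interpolation, the spectral projections of $A$ have norm at most $(4n)^{n-1}$. We may therefore take $\gamma=(4n)^n$, and $\log\chi=O(n\log n)$.

Split vectors into $n$ blocks of length $n$, and let $\xi\sim N(0,18I_n)$ be the first block of $e_1$. Condition on all other coordinates of the innovations. Since $A_0$ is bidiagonal, the last blocks of $y_1,\dots,y_{n-1}$ do not involve $\xi$. Choose a unit vector $x\in\R^n$ orthogonal to them. By \eqref{eq:slip}, $\hat m_n$ lies in the span of $y_1,\dots,y_{n-1}$, so its last block is also orthogonal to $x$.

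The last block of $m_n$ is $\frac{17}{18}2^{n-1}\xi$ plus a constant. Its component along $x$ is Gaussian with standard deviation at least $2^{n+1}$. Hence $\|\Delta_n\|\ge2^n$ with probability at least $3/5$. By \eqref{eq:lower} with $\delta'=1/4$, for all $T\ge n$ and all $k$ and $\alpha$, the regret is at least $4^n/2-O(1)$ with probability greater than $1/3$. When $\delta=1/4$ and $T$ is any fixed power of $n$, the right side of \eqref{eq:orig} is only polynomial in $n$.
\end{example}

\end{document}
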